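\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{\mathbb{V}}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\BetaD}{Beta}

\begin{document}

\title{On strict sub-Gaussianity and skewness\\ for three classes of bounded random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strictly sub-Gaussian random variable has zero skewness. We prove the converse for three classes of bounded distributions, with no symmetry assumption. They are the densities $\e^{-V}$ on an interval with $V$ of class $\mathcal{C}^2$ and $\max(V'',0)$ quasi-convex; the densities $f$ on an interval with $f^{1/\nu}$ concave, where $\nu=(\sqrt{33}-1)/2$; and the sums of independent Bernoulli variables whose odds ratios are at most $7+4\sqrt3$. In each class, the function whose maximum is the optimal proxy variance has a single critical point. Both constants are sharp, and the condition on $V$ is necessary if the converse is to survive powers, exponential tilts and truncations. The results cover the Bernoulli, beta, binomial, Kumaraswamy and triangular distributions, and all one-dimensional marginals of convex bodies in dimension at most three. In particular, a whole curve of asymmetric Kumaraswamy distributions is strictly sub-Gaussian, which corrects a statement of Arbel, Marchal and Nguyen.
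\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be a bounded, non-constant random variable with mean $\mu$, and set
\[
\K(\lambda)=\ln\E[\e^{\lambda(X-\mu)}],\qquad h(\lambda)=\frac{2}{\lambda^2}\K(\lambda),\qquad h(0)=\Var[X].
\]
The \emph{optimal proxy variance} $\sigma_\opt^2=\max_\R h$ is the least $\sigma^2$ such that $\K(\lambda)\le\lambda^2\sigma^2/2$ on $\R$. One calls $X$ \emph{strictly sub-Gaussian} if $\sigma^2_\opt=\Var[X]$. We write $\kappa_j$, or $\kappa_j[X]$, for the cumulants of $X$. Expanding $h$ at zero shows that strict sub-Gaussianity requires $\kappa_3=0$ and $\kappa_4\le0$.

Strict sub-Gaussianity gives Gaussian concentration bounds with the true variance. It also appears in large deviations for Wigner matrices \citep{GH} and in central limit theorems for R\'enyi divergences \citep{BCG}. Two questions arise for a given distribution: (a) is it strictly sub-Gaussian, and (b) if not, does the equation $h'=0$ suffice to identify $\sigma^2_\opt$?

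On question (a), Proposition~1.1 of \citet{AMN} states that strict sub-Gaussianity is equivalent to symmetry in five families: Bernoulli, beta, binomial, Kumaraswamy and triangular. The beta case is due to \citet{MA}, and the Kumaraswamy case rests on a numerical evaluation. \citet{AMN} also show that neither implication holds in general. Truncated Gaussian and exponential laws were treated later by \citet{BMA}, and laws with three equally spaced atoms by \citet{AtMA}. General sufficient conditions on the zeros of the characteristic function are due to \citet{Newman} and \citet{BCG}; they apply to symmetric laws only. The same is true of the Griffiths--Hurst--Sherman (GHS) inequality of \citet{EMN}. For a single variable, it gives $\K'''\le0$ on $[0,\infty)$ when the density is $\e^{-V}$, with $V$ even and $V'$ convex on $[0,\infty)$.

On question (b), \citet{Schlemm} proved that $h$ is unimodal for a Bernoulli variable and determined when this holds for a sum of two, leaving longer sums open. For the triangular distribution, uniqueness of the maximizer was observed numerically by \citet{AMN}. The criteria of \citet{AtMA} reduce such problems to counting the solutions of $\K''=\sigma^2$, which must then be done for each family.

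We answer both questions under assumptions on the shape of the distribution. Throughout,
\[
\nu=\frac{\sqrt{33}-1}{2}=2.37228\ldots,\qquad\text{so that}\qquad \nu(\nu+1)=8.
\]
We consider the following three classes.
\begin{itemize}
\item[(A)] $X$ has density $\e^{-V}$ on a bounded open interval $I$, where $V\in\mathcal{C}^2(I)$ and, for every $t>0$, the set $\{x\in I:V''(x)<t\}$ is an interval (possibly empty).
\item[(B)] $X$ has a positive density $f$ on a bounded open interval $I$, and $f^{1/\nu}$ is concave on $I$.
\item[(C)] $X$ is a finite sum of independent $\Ber(p_i)$ variables, $0<p_i<1$, and the largest of the odds $p_i/(1-p_i)$ is at most $7+4\sqrt3$ times the smallest.
\end{itemize}
Densities are extended by zero outside $I$. Class (A) allows any $V''$ that is convex, monotone or non-positive. Class (B) contains every density for which $f^{1/n}$ is concave on $I$ for some $0<n\le\nu$, hence every concave density. The \emph{tilt} $X_\lambda$ denotes a variable whose law has density proportional to $\e^{\lambda x}$ with respect to the law of $X$.

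\begin{theorem}\label{thm:main}
Let $X$ belong to class (A), (B) or (C). Then:
\begin{itemize}
\item[(i)] $X$ is strictly sub-Gaussian $\Longleftrightarrow$ $\E[(X-\mu)^3]=0$.
\item[(ii)] The function $h$ has exactly one critical point $\lambda_0$, and $\sigma^2_\opt=h(\lambda_0)$. If $\kappa_3\neq0$, then $\lambda_0$ has the sign of $\kappa_3$ and is the only non-zero solution of $\lambda\K'(\lambda)=2\K(\lambda)$.
\item[(iii)] There is $\lambda_*\in\R$ such that $\K'''>0$ on $(-\infty,\lambda_*)$ and $\K'''<0$ on $(\lambda_*,\infty)$. The tilt $X_\lambda$ is strictly sub-Gaussian if and only if $\lambda=\lambda_*$.
\end{itemize}
\end{theorem}

Part (iii) is a single-variable GHS inequality without symmetry. Some assumption on $X$ is unavoidable, and each of ours is optimal in the following sense.

\begin{proposition}\label{prop:sharp}\leavevmode
\begin{itemize}
\item[(i)] Let $f=\e^{-V}$ be a density on a bounded open interval $I$, with $V\in\mathcal{C}^2(I)$. Then $f$ is in class (A) if and only if the equivalence of Theorem~\ref{thm:main}(i) holds for every density proportional to $f(x)^\theta\e^{\lambda x}\ind_J(x)$, where $\theta>0$, $\lambda\in\R$ and $J\subset I$ is a compact interval.
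\item[(ii)] That equivalence fails if $\nu$ in (B), or $7+4\sqrt3$ in (C), is replaced by any larger number.
\end{itemize}
\end{proposition}

The five families of \citet{AMN} all lie in our classes. In four of them, zero skewness happens to force symmetry, and we recover their result. In the fifth it does not, and their statement has to be corrected.

\begin{proposition}\label{prop:kuma}
For each $\beta>0$, there is exactly one $\alpha>0$ such that the Kumaraswamy density $\alpha\beta x^{\alpha-1}(1-x^\alpha)^{\beta-1}$ on $(0,1)$ is strictly sub-Gaussian. This density is asymmetric unless $\beta=1$.
\end{proposition}

Section~\ref{sec:proxy} reduces Theorem~\ref{thm:main} to a cumulant inequality for tilts with zero skewness. Section~\ref{sec:strict} proves that inequality in each class, and then Proposition~\ref{prop:sharp}. Section~\ref{sec:appl} treats standard distributions and proves Proposition~\ref{prop:kuma}. Three lemmas needed for class (B) are proved in Appendix~\ref{sec:app}.

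\section{The optimal proxy variance through exponential tilts}\label{sec:proxy}

The function $\K$ is real analytic, and $\K^{(j)}(\lambda)=\kappa_j[X_\lambda]$ for $j\ge2$. A local condition on the tilts therefore controls the global shape of $h$.

\begin{proposition}[Sufficient condition based on tilts]\label{prop:tilts}
Let $X$ be bounded and non-constant. Suppose that every tilt $X_\lambda$ with $\kappa_3=0$ satisfies
\begin{equation}\label{eq:local}
\kappa_4<0,\qquad\text{or}\qquad \kappa_4=\kappa_5=0\ \text{ and }\ \kappa_6<0.
\end{equation}
Then conclusions (i)--(iii) of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
By \eqref{eq:local}, every zero of $\K'''$ is a strict local maximum of $\K''$. Two such maxima would enclose a local minimum, so there is at most one zero. Since $\K'$ is bounded, the positive function $\K''$ is integrable on $\R$, hence not monotone. Thus $\K'''$ has exactly one zero $\lambda_*$, with the signs stated in (iii).

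If $\kappa_3[X]=0$, then $\lambda_*=0$ and $\K''\le\Var[X]$. Integrating twice gives strict sub-Gaussianity. This proves (i), and applying (i) to $X_\lambda$ completes (iii).

For (ii), Taylor's formula gives
\[
h(\lambda)=2\int_0^1(1-t)\K''(t\lambda)\,dt,\qquad h'(\lambda)=2\int_0^1t(1-t)\K'''(t\lambda)\,dt.
\]
If $\lambda_*=0$, then $h'(\lambda)$ has the sign of $-\lambda$. Otherwise, replacing $X$ by $-X$ if needed, assume $\lambda_*>0$, that is, $\kappa_3>0$. Then $h'>0$ on $(-\infty,\lambda_*]$. As in the Bernoulli argument of \citet{Schlemm}, consider
\[
N(\lambda)=\tfrac12\lambda^3h'(\lambda)=\lambda\K'(\lambda)-2\K(\lambda),\qquad N''(\lambda)=\lambda\K'''(\lambda).
\]
On $[\lambda_*,\infty)$, the function $N$ is strictly concave and starts from a positive value. It also takes a negative value there, because $h>0$ and $h(\lambda)\to0$ as $\lambda\to\infty$. It therefore has exactly one zero $\lambda_0>\lambda_*$, which maximizes $h$.
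\end{proof}

\section{On strict sub-Gaussianity and skewness}\label{sec:strict}

\subsection{Conditions based on crossings}

The first lemma is a case of the classical cut criterion \citep{KN}.

\begin{lemma}[Cut criterion]\label{lem:cut}
Let $f,g\ge0$ have finite moments up to order four, and equal moments of orders $0,1,2,3$. Suppose that $f\ge g$ a.e.\ on $E$ and $f\le g$ a.e.\ off $E$, where $E$ is a union of at most two intervals. Then $\int x^4f\le\int x^4g$, with equality only if $f=g$ a.e. If $E$ is unbounded or is an interval, then $f=g$ a.e.
\end{lemma}

\begin{proof}
Discard intervals reduced to a point and merge intervals that touch. Let $p=\pm\prod(x-x_i)$, where the $x_i$ are the finite boundary points of $E$, and the sign makes $p\le0$ on $E$ and $p\ge0$ elsewhere. Then $p\,(g-f)\ge0$ a.e. If $\deg p\le3$, this product has integral zero, so $f=g$ a.e. Otherwise $E$ consists of two bounded intervals, $p$ is a monic quartic, and $\int p\,(g-f)=\int x^4(g-f)$.
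\end{proof}

\begin{lemma}\label{lem:two}
Let $W$ be continuous on an open interval $I$. Suppose that $W''$ is a measure which is non-positive on an interval $J\subset I$ and non-negative on $I\setminus J$. Then $\{W<0\}$ is a union of at most two intervals.
\end{lemma}

\begin{proof}
Otherwise there are five ordered points at which $W$ is alternately negative and non-negative, starting with negative. The right derivative of $W$ then has signs $+,-,+,-$ at some points $y_1<y_2<y_3<y_4$. Both $(y_1,y_2]$ and $(y_3,y_4]$ have negative $W''$-mass, so both meet $J$. Hence $J$ contains $(y_2,y_3]$, whose mass is positive, a contradiction.
\end{proof}

\subsection{Conditions based on the potential}

\begin{proof}[Proof of Theorem~\ref{thm:main} for class (A)]
Tilting leaves $V''$ unchanged, so it suffices to prove \eqref{eq:local} for a density $f=\e^{-V}$ of the class with $\kappa_3=0$. Let $g$ be the Gaussian density with the same mean and variance. The moments of $f$ and $g$ agree up to order three. The function $W=V+\ln g$ satisfies $W''=V''-1/\Var[X]$, so by Lemma~\ref{lem:two} the set $\{f>g\}=\{W<0\}$ is a union of at most two intervals. Since $f$ has bounded support, it differs from $g$, and Lemma~\ref{lem:cut} gives $\kappa_4<0$.
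\end{proof}

\subsection{Conditions based on concavity}

Class (B) is harder, because it is not stable under tilting and its members may cross a Gaussian density many times. We first reduce it to a finite-dimensional family. A \emph{tent} with apex $c$ is a function
\[
T=\big(\min(\ell_1,\ell_2)\big)_+,\qquad \ell_i(x)=H+s_i(x-c),\qquad H>0,\quad s_1>s_2,\quad s_2<0.
\]
Its support is bounded exactly when $s_1>0$. A tent is convex on each side of $c$. Hence, if $u$ is positive and concave on an interval and zero elsewhere,
\begin{equation}\label{eq:twoint}
\{u>T\}\ \text{ is a union of at most two intervals.}
\end{equation}
\citet{Eitan} used this comparison with powers of tents to bound moments of marginals of convex bodies, following the method of \citet{ENT}. We need it under an exponential weight, where tents of unbounded support also occur.

\begin{lemma}[Matching moments with a tent]\label{lem:match}
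Let $u$ be positive, concave and not affine on a bounded open interval $I$, and zero elsewhere. There is a tent $T$ such that $\e^xT^\nu$ and $\e^xu^\nu$ have the same moments of orders $0,1,2,3$.
\end{lemma}

\begin{lemma}[Tents of unbounded support]\label{lem:unbounded}
If $T$ is a tent with $s_1\le0$, then the density proportional to $\e^xT^\nu$ has $\kappa_3<0$.
\end{lemma}

The case of bounded support will come down to an algebraic fact.

\begin{lemma}[A quintic with real zeros]\label{lem:quintic}
Let $|c|\le\sqrt\nu$, and let $R(\lambda)=\sum_{i=0}^4r_i\lambda^i$ be a real polynomial with $r_4=1$, $r_0=8$ and $r_1=(\nu+1)r_3$. If $Q=R'+(\lambda-c)R$ has only real zeros, then $Q(\lambda)=\lambda^5$.
\end{lemma}

These three lemmas are proved in Appendix~\ref{sec:app}.

\begin{proposition}[Tents of bounded support]\label{prop:tent}
Let $T$ be a tent with $s_1>0$, and let $\lambda_1\neq0$. If the density proportional to $\e^{\lambda_1x}T^\nu$ has $\kappa_3=0$, then it has $\kappa_4<0$.
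\end{proposition}

\begin{proof}
Suppose that $\kappa_4\ge0$. Let $g$ be the Gaussian function with the same mass, mean and variance as $\e^{\lambda_1x}T^\nu$. Then $\e^{-\lambda_1x}g$ is also a Gaussian function. After an affine change of variable and a rescaling of $T$, we may assume that it is the standard normal density $\varphi$. The new value of $\lambda_1$ is still non-zero. Let $[a,b]$ be the support of $T$, and $c\in(a,b)$ its apex.

\emph{Step 1: $|c|<\sqrt\nu$.} On $(a,b)$, the function $W=\varphi^{1/\nu}-T$ satisfies
\[
W''=\nu^{-2}(x^2-\nu)\varphi^{1/\nu}+(s_1-s_2)\delta_c.
\]
If $|c|\ge\sqrt\nu$, then Lemma~\ref{lem:two} applies with $J=(a,b)\cap(-\sqrt\nu,\sqrt\nu)$. Lemma~\ref{lem:cut}, applied to $\e^{\lambda_1x}T^\nu$ and $g$, then gives $\kappa_4<0$, a contradiction.

\emph{Step 2: six zeros.} Zeros are counted with multiplicity. Put
\[
M(\lambda)=\int\e^{\lambda x}T(x)^\nu\,dx,\qquad \Delta(\lambda)=\e^{\lambda^2/2}-M(\lambda).
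\]
Since $\kappa_3=0$ and $\kappa_4\ge0$, the function $\Delta$ vanishes to order at least four at $\lambda_1$, and $\Delta^{(4)}(\lambda_1)\le0$. It is analytic and tends to $+\infty$ at $\pm\infty$, so its number of real zeros is finite and even. If the order at $\lambda_1$ is exactly four, then $\Delta$ is negative on both sides of $\lambda_1$ and has two further zeros. In all cases $\Delta$ has at least six real zeros.

\emph{Step 3: eliminating $M$.} For $s\in\R$ and $p>0$, let
\[
L_{s,p}F=\lambda(F'-sF)+pF.
\]
This operator does not decrease the number of real zeros of an analytic function $F$. Indeed, it preserves the order of vanishing at $0$. On each open half-line, apply Rolle's theorem to $|\lambda|^p\e^{-s\lambda}F$, which vanishes at the endpoint $0$ and has derivative $\lambda^{-1}|\lambda|^p\e^{-s\lambda}L_{s,p}F$.

We have $T^\nu=s_1^\nu(x-a)^\nu$ on $(a,c)$ and $T^\nu=|s_2|^\nu(b-x)^\nu$ on $(c,b)$. With $C=\nu(b-a)|s_2|^\nu$, integration by parts gives
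\begin{align*}
L_{a,\nu+1}M&=\int\e^{\lambda x}\big(\nu T^\nu-(x-a)(T^\nu)'\big)\,dx=C\int_c^b\e^{\lambda x}(b-x)^{\nu-1}\,dx,\\
L_{b,\nu}L_{a,\nu+1}M&=C\int_c^b\big(\nu-\lambda(b-x)\big)\e^{\lambda x}(b-x)^{\nu-1}\,dx=C(b-c)^\nu\e^{c\lambda}.
\end{align*}
Also $L_{b,\nu}L_{a,\nu+1}\e^{\lambda^2/2}=R(\lambda)\e^{\lambda^2/2}$, where
\[
R(\lambda)=\lambda^4-(a+b)\lambda^3+(ab+2\nu+3)\lambda^2-(\nu+1)(a+b)\lambda+\nu(\nu+1).
\]
Thus $R(\lambda)\e^{\lambda^2/2-c\lambda}-C(b-c)^\nu$ has at least six real zeros. Differentiating once more, the quintic $Q=R'+(\lambda-c)R$ has five. Moreover $Q(\lambda_1)=0$, since we applied three first-order operators to a function vanishing to order at least four at $\lambda_1$. As $\nu(\nu+1)=8$, Lemma~\ref{lem:quintic} gives $Q=\lambda^5$, which contradicts $\lambda_1\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for class (B)]
Let $u=f^{1/\nu}$. If $u$ is affine on $I$, then $(-\ln f)''=\nu(u'/u)^2$ is monotone and $X$ is in class (A). Assume that $u$ is not affine, and let $\kappa_3[X_\lambda]=0$. We check \eqref{eq:local}.

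Suppose first that $\lambda\neq0$. Replacing $X$ by $\lambda X$, we may take $\lambda=1$. Let $T$ be given by Lemma~\ref{lem:match}, and let $Z$ have density proportional to $\e^xT^\nu$. Then $\kappa_3[Z]=0$, so $s_1>0$ by Lemma~\ref{lem:unbounded}. By \eqref{eq:twoint}, Lemma~\ref{lem:cut} and Proposition~\ref{prop:tent}, we get $\kappa_4[X_1]\le\kappa_4[Z]<0$.

Suppose now that $\lambda=0$. For $n>0$, let $Y_n$ have density proportional to $(1-|x|)_+^n$. Then $\E[Y_n^{2j}]=(2j)!/\prod_{i=2}^{2j+1}(n+i)$, so
\begin{equation}\label{eq:kurt}
\frac{\kappa_4[Y_n]}{\Var[Y_n]^2}=\frac{6(n+2)(n+3)}{(n+4)(n+5)}-3=\frac{3(n^2+n-8)}{(n+4)(n+5)}.
\end{equation}
Hence $\kappa_4[Y_\nu]=0$. By symmetry $\kappa_5[Y_\nu]=0$, and
\[
\frac{\kappa_6[Y_\nu]}{\Var[Y_\nu]^3}=\frac{\E[Y_\nu^6]}{\Var[Y_\nu]^3}-15=15\,\frac{12\nu+42}{12\nu+50}-15<0.
\]
Choose $r>0$ so that $\mu+rY_\nu$ has the variance of $X$. Its density is the $\nu$th power of a tent. By \eqref{eq:twoint} and Lemma~\ref{lem:cut}, either $\kappa_4[X]<0$ or $X$ has the law of $\mu+rY_\nu$. In both cases \eqref{eq:local} holds.
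\end{proof}

\subsection{Conditions based on odds ratios}

\begin{proof}[Proof of Theorem~\ref{thm:main} for class (C)]
Tilting multiplies all the odds by $\e^\lambda$ and so preserves the class. It suffices to prove \eqref{eq:local} when $\kappa_3[X]=0$. With $t_i=2p_i-1$ and $w_i=p_i(1-p_i)$,
\begin{equation}\label{eq:bern}
\kappa_3=-\sum_iw_it_i,\qquad \kappa_4=\frac12\sum_iw_i(3t_i^2-1).
\end{equation}
Since $\kappa_3=0$, the numbers $a=-\min t_i$ and $b=\max t_i$ lie in $[0,1)$. From $\sum w_i(t_i+a)(t_i-b)\le0$ we get $\sum w_it_i^2\le ab\sum w_i$. The inequality $a+b\ge2\sqrt{ab}$ and the assumption on the odds give
\[
\Big(\frac{1+\sqrt{ab}}{1-\sqrt{ab}}\Big)^2\le\frac{(1+a)(1+b)}{(1-a)(1-b)}\le(2+\sqrt3)^2.
\]
Therefore $ab\le1/3$ and $\kappa_4\le0$. Equality forces $a=b=1/\sqrt3$ and $t_i=\pm1/\sqrt3$ for every $i$. In that case $w_i=1/6$ and the two signs occur equally often. Then $X$ is symmetric, so $\kappa_5=0$, and $\kappa_6=\sum w_i(1-30w_i+120w_i^2)<0$.
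\end{proof}

\subsection{Sharpness of the conditions}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) If $f$ is in class (A), so are all the densities in the statement, and Theorem~\ref{thm:main} applies.

If not, there are $x_1<y<x_2$ in $I$ and $t>0$ with $\max(V''(x_1),V''(x_2))<t<V''(y)$. Let $J$ be the closure of the component of $\{V''>t\}$ containing $y$. Then $V''\ge t$ on $J$, with equality at both ends. Choose $y_1<y<y_2$ in the interior of $J$ with $V''(y_i)<V''(y)$.

Let $X$ have density proportional to $f^\theta\ind_J$, and fix $s$ in the interior of $J$. Its tilt by $\theta V'(s)$ has density proportional to $\exp(-\theta[V(x)-V(s)-V'(s)(x-s)])$ on $J$. In the variable $\xi=\sqrt\theta(x-s)$, this function is at most $\e^{-t\xi^2/2}$ and tends to $\e^{-V''(s)\xi^2/2}$. By dominated convergence,
\[
\theta\,\K''(\theta V'(s))\longrightarrow1/V''(s)\qquad(\theta\to\infty).
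\]
Since $V'$ increases on $J$, for large $\theta$ the minimum of $\K''$ on $[\theta V'(y_1),\theta V'(y_2)]$ is attained at an interior point $\lambda$. By analyticity it is a strict local minimum. Thus $\kappa_3[X_\lambda]=0$, while the function $h$ of $X_\lambda$ has a strict local minimum at zero. So $X_\lambda$ is not strictly sub-Gaussian.

(ii) For $n>\nu$, the variable $Y_n$ is symmetric, the $n$th root of its density is concave on $(-1,1)$, and $\kappa_4>0$ by \eqref{eq:kurt}. Next, the sum of independent $\Ber(\frac{1+t}2)$ and $\Ber(\frac{1-t}2)$ variables is symmetric, and has $\kappa_4>0$ for $t>1/\sqrt3$ by \eqref{eq:bern}. Its odds ratio $(\frac{1+t}{1-t})^2$ tends to $7+4\sqrt3$ as $t\downarrow1/\sqrt3$.
\end{proof}

\section{Applications to standard distributions}\label{sec:appl}

\subsection{Bernoulli, binomial and beta distributions}

Bernoulli and binomial variables are in class (C), with odds ratio one. By \eqref{eq:bern}, their skewness vanishes only for $p=1/2$. For the $\BetaD(\alpha,\beta)$ distribution,
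\[
V''(x)=\frac{\alpha-1}{x^2}+\frac{\beta-1}{(1-x)^2}
\]
is convex if $\alpha,\beta\ge1$, non-positive if $\alpha,\beta\le1$, and monotone otherwise. It is therefore in class (A), and its skewness has the sign of $\beta-\alpha$. Theorem~\ref{thm:main} thus contains the known equivalence with symmetry for these three families. Gaussian and exponential laws truncated to a bounded interval are also in class (A), since $V''$ is constant.

\subsection{Triangular distribution and marginals of convex bodies}

The triangular density on $(-a,b)$ with mode zero is concave there, hence in class (B). Its third cumulant is $(b-a)(2a+b)(a+2b)/270$, so it is strictly sub-Gaussian exactly when $a=b$. Theorem~\ref{thm:main}(ii) also proves the uniqueness of the maximizer observed in Section~4.2 of \citet{AMN}. This distribution is a marginal of the uniform law on a triangle, and the conclusion extends as follows.

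\begin{corollary}[Convex bodies]
Let $Z$ be uniform on a convex body in $\R^d$. If $d\le3$, conclusions (i)--(iii) of Theorem~\ref{thm:main} hold for $\langle Z,v\rangle$, for every $v\neq0$. For each $d\ge4$, conclusion (i) fails for some body and some $v$.
\end{corollary}

\begin{proof}
For $d=1$ the marginal is uniform. For $d\ge2$, Brunn's principle states that its density $f$ has $f^{1/(d-1)}$ concave on its support \citep[see][Lemma~6]{Eitan}. It is in class (B) when $d-1\le2<\nu$. For $d\ge4$, a coordinate of the uniform law on $\{\sum|x_i|\le1\}$ is distributed as $Y_{d-1}$, which is symmetric and has $\kappa_4>0$ by \eqref{eq:kurt}.
\end{proof}

\subsection{Kumaraswamy distribution}

\begin{proof}[Proof of Proposition~\ref{prop:kuma}]
\emph{Step 1: every Kumaraswamy density is in class (A).} Put $s=\alpha-1>-1$, $r=\beta-1>-1$, and $z=\alpha x^\alpha/(1-x^\alpha)$, which increases from $0$ to $\infty$. From $xV'=rz-s$ and $xz'=z(z+s+1)$ we obtain
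\[
x^2V''=s+rz(z+s),\qquad x^3V'''=rz\big[(2z+s)(z+s)-s\big]-2s.
\]
There are four cases.
\begin{itemize}
\item If $s\ge0$ and $r\ge0$, then $x^3V'''$ is a convex function of $z\ge0$ which is non-positive at $z=0$. So $V''$ is first non-increasing and then non-decreasing.
\item If $s\ge0$ and $r<0$, then $z[(2z+s)(z+s)-s]\ge sz(3z-1)\ge-s/12$. Hence $x^3V'''\le s/12-2s\le0$.
\item If $s<0$ and $r\le0$, then $x^2V''\le s+s^2/4<0$.
\item If $s<0$ and $r>0$, then $V''>0$ implies $z+s>0$, which implies $V'''>0$. So once $V''$ is positive, it keeps increasing.
\end{itemize}
In each case $\{V''<t\}$ is an interval for all $t>0$. By Theorem~\ref{thm:main}, it remains to study the equation $\kappa_3=0$.

\emph{Step 2: existence.} The variable can be written as $Y^p$, with $Y\sim\BetaD(1,\beta)$ and $p=1/\alpha$. As $p\to0$, dominated convergence gives
\[
p^{-3}\kappa_3[Y^p]\longrightarrow\kappa_3[\ln Y]=-2\sum_{k\ge1}\big(k^{-3}-(k+\beta)^{-3}\big)<0.
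\]
As $p\to\infty$, we have $\E[Y^p]=\Gamma(1+\beta)\Gamma(1+p)/\Gamma(1+\beta+p)\sim\Gamma(1+\beta)p^{-\beta}$. Hence $\kappa_3[Y^p]\sim\Gamma(1+\beta)(3p)^{-\beta}>0$. By continuity, $\kappa_3[Y^p]=0$ for some $p$.

\emph{Step 3: uniqueness.} We use a strict form of the comparison of \citet{vZ}. Suppose that $Y^p$ and $Y^q$, with $p<q$, both have zero skewness. Their standardized versions are $U$ and $\psi(U)$, where $\psi$ is increasing and strictly convex on the open interval carrying $U$. They share their first three moments. The strictly convex function $\psi(x)-x$ has mean zero under the law of $U$. So it has one or two zeros in that interval and changes sign at each. Take a polynomial $P$ of degree at most three whose derivative vanishes only at these points and has the sign of $\psi(x)-x$. Since $\psi$ is increasing and fixes these points, $U$ and $\psi(U)$ lie on the same side of each. Therefore $P(\psi(U))>P(U)$ almost surely, which contradicts the equality of moments.

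\emph{Step 4: asymmetry.} The density is equivalent to $\alpha\beta x^{\alpha-1}$ at $0$ and to $\alpha^\beta\beta(1-x)^{\beta-1}$ at $1$. Symmetry thus forces $\alpha=\beta$ and $\alpha^{\alpha-1}=1$, that is, $\alpha=\beta=1$ \citep[see also][]{Jones}.
\end{proof}

For an explicit example, take $\alpha=1/2$. Substituting $\E[Y^j]=j!/\prod_{i=1}^j(\beta+i)$ shows that $\kappa_3[Y^2]$ has the sign of
\[
37\beta^3+162\beta^2+119\beta-126.
\]
The positive root $\beta\approx0.566$ gives an asymmetric, strictly sub-Gaussian distribution.

\begin{remark}
The numerical study in Section~4.4 of \citet{AMN} is carried out on the curve $1/\alpha=\beta-(\beta-1)2^{1/\beta}$, which is taken there to be the set where $\kappa_3=0$. The two sets differ. For instance, at $\beta=2$ that curve gives $\alpha=1+1/\sqrt2$, where $\kappa_3\approx2.0\times10^{-4}$. This accounts for the discrepancy with Proposition~\ref{prop:kuma}.
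\end{remark}

\appendix

\section{Technical results}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:match}}

Write $m(v)=\big(\int x^j\e^xv^\nu\,dx\big)_{0\le j\le3}$, and let $\Omega\subset\R^4$ be the set of values of $m$ on tents.

We first show that $\Omega$ is open. The coefficients of $(\ell_1,\ell_2)$ identify the tents with an open subset of $\R^4$. By dominated convergence, $m$ is $\mathcal{C}^1$ on this set. Its derivative in the direction of a pair $(d_1,d_2)$ of affine functions has components
\[
\nu\int_{-\infty}^cx^jd_1\,\e^xT^{\nu-1}\,dx+\nu\int_c^\infty x^jd_2\,\e^xT^{\nu-1}\,dx.
\]
If the derivative were not onto, a non-zero polynomial of degree at most three would be orthogonal to all affine functions, for the weight $\e^xT^{\nu-1}$, on each side of $c$. It would change sign at least twice on each side, which is impossible. The inverse function theorem shows that $\Omega$ is open.

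Take a tent $T_0$ with $\{T_0>0\}=I$, and put $u_t=(1-t)T_0+tu$ for $t\in[0,1]$. Each $u_t$ is positive, concave and not affine on $I$. The set $S=\{t:m(u_t)\in\Omega\}$ is open in $[0,1]$ and contains $0$. We show that it is closed, which gives $1\in S$.

Let $t_k\to t$ and $m(T_k)=m(u_{t_k})$, where the $T_k$, $k\ge1$, are tents. The functions $\e^xT_k^\nu$ are log-concave. Their masses, means and variances converge, with positive limits for the mass and the variance. It is standard that log-concave densities with mean zero and variance one are bounded by $C\e^{-|x|/C}$ for a universal constant $C$ \citep[see, e.g.,][]{KS}. A bound of this form therefore holds for $\e^xT_k^\nu$, uniformly in $k$.

Pass to a subsequence along which each of the two affine functions defining $T_k$ either converges, or has norm tending to infinity and a convergent direction. In the second case it tends to $+\infty$ on a set which is empty, a half-line or $\R$, and to $-\infty$ at all other points but at most one. So $T_k$ converges a.e.\ to a function $T$. By the uniform bound, $T$ is finite a.e.\ and $m(T)=m(u_t)\ne0$. In particular, at least one of the two affine sequences converges.

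If both converge, and the limits have distinct slopes and cross at a positive height, then $T$ is a tent, since integrability forces $s_2<0$. Then $t\in S$. In every other case $T=\ell_+\ind_J$ a.e., with $\ell$ affine and $J$ a half-line or $\R$. Consider
\[
E=(\R\setminus J)\cup\{x\in J:u_t(x)>\ell_+(x)\}.
\]
The second set is an interval, so $E$ is an interval or an unbounded union of two intervals. We have $u_t\ge T$ a.e.\ on $E$ and $u_t\le T$ a.e.\ off $E$. Lemma~\ref{lem:cut}, applied to $\e^xu_t^\nu$ and $\e^xT^\nu$, gives $u_t=T$ a.e. Then $u_t$ is affine on $I$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:unbounded}}

Let $Z$ have density proportional to $\e^xT^\nu$, and let $b$ be the right end of its support. The function $\tau(y)=T(b-y)$ is concave and non-decreasing on $[0,\infty)$, with $\tau(0)=0$. The density of $b-Z$ is proportional to
\[
\e^{-y}\tau(y)^\nu=\int_0^y\e^{-(y-s)}\,\e^{-s}(\tau^\nu)'(s)\,ds.
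\]
Thus $b-Z$ is distributed as the sum of a standard exponential variable and an independent variable $Y>0$, whose density is proportional to $y^{\nu-1}\e^{-y}\rho(y)$. Here $\rho=(\tau/y)^{\nu-1}\tau'$ is non-increasing. Since $-\kappa_3[Z]=2+\kappa_3[Y]$, we must show that $\kappa_3[Y]>-2$.

Under the gamma law of shape $\nu$, the covariance of $y$ and $\rho(y)$ is non-positive. Hence $m=\E[Y]\le\nu$. Since $\e^{-y}\rho(y)$ decreases to zero, the law of $Y$ is a mixture of the densities $\nu y^{\nu-1}w^{-\nu}\ind_{(0,w)}(y)$. So $\E[Y^j]=\frac{\nu}{\nu+j}\E[W^j]$ for a positive variable $W$. The Cauchy--Schwarz inequality $\E[W]\E[W^3]\ge\E[W^2]^2$ becomes
\[
m\,\E[Y^3]\ge\gamma\,\E[Y^2]^2,\qquad\gamma=\frac{(\nu+2)^2}{(\nu+1)(\nu+3)}.
\]
Writing $\E[Y^2]=rm^2$ and using $m\le\nu<2.4$, we conclude that
\[
\kappa_3[Y]\ge m^3(\gamma r^2-3r+2)\ge m^3\Big(2-\frac9{4\gamma}\Big)=-\frac{m^3}4\Big(1-\frac9{(\nu+2)^2}\Big)>-1.9.
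\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:quintic}}

\emph{Step 1: a basis.} Let $z_1<\dots<z_5$ be the zeros of the Hermite polynomial $z^5-10z^3+15z$, namely
\[
z_3=0,\qquad z_4=-z_2=\sqrt{5-\sqrt{10}},\qquad z_5=-z_1=\sqrt{5+\sqrt{10}}.
\]
Put $y=\lambda-c$ and
\[
R_j=y^4+5z_jy^3+(10z_j^2-4)y^2+(10z_j^3-15z_j)y+5z_j^4-20z_j^2+8.
\]
Direct expansion gives $R_j'+yR_j=(y+z_j)^5$. These fifth powers are linearly independent, so the $R_j$ form a basis of the polynomials of degree at most four. Write
\[
R=\sum_j\alpha_jR_j,\qquad\text{so that}\qquad Q=\sum_j\alpha_j(y+z_j)^5.
\]

\emph{Step 2: the coefficients alternate.} We claim that
\begin{equation}\label{eq:alt}
(-1)^{i+j}\alpha_i\alpha_j\ge0\qquad\text{for all }i<j.
\end{equation}
This is a case of Sylvester's rule of signs \citep[see][]{Reznick}, and we include a proof. Call a real polynomial \emph{real-rooted} if it is zero or has no non-real zeros. If $P(y)$ is real-rooted of degree at most $d$ and $z\in\R$, then $dP-(y+z)P'$ is real-rooted of degree at most $d-1$. This follows from Rolle's theorem applied to the polynomial $w^dP(1/w-z)$. The operation sends $(y+z_j)^d$ to $d(z_j-z)(y+z_j)^{d-1}$.

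Apply it to $Q$ with $d=5,4,3$ in turn, using the three points $z_l$ with $l\ne i,j$. We find that
\[
\alpha_i\pi_i(y+z_i)^2+\alpha_j\pi_j(y+z_j)^2,\qquad\text{where }\pi_k=\prod_{l\ne i,j}(z_k-z_l),
\]
is real-rooted. Hence $\alpha_i\alpha_j\pi_i\pi_j\le0$. Since $\pi_i\pi_j$ has sign $(-1)^{j-i-1}$, claim \eqref{eq:alt} follows.

\emph{Step 3: a linear form with alternating values.} For $P=\sum_{i=0}^4p_i\lambda^i$, define
\[
\Lambda(P)=\tfrac35(p_0-8p_4)+\tfrac25c\,\big(p_1-(\nu+1)p_3\big).
\]
By assumption $\Lambda(R)=0$. For $P=R_j$ we have $p_4=1$ and $p_3=5z_j-4c$, while $p_0$ and $p_1$ are the values of $R_j$ and $R_j'$ at $y=-c$. This gives $\Lambda(R_j)=G(z_j,c)$, where
\[
G(z,c)=-c^4+3zc^3+\Big(\frac{8\nu+12}5-2z^2\Big)c^2-z(2z^2+2\nu-1)c+3z^2(z^2-4).
\]
Let $t=|c|\le\sqrt\nu<1.55$. First, $G(0,c)=c^2\big(\frac{8\nu+12}5-c^2\big)$ is positive unless $c=0$. Next, with coefficients rounded to two decimals,
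\begin{align*}
G(z_4,c)&\approx-c^4+4.07c^3+2.52c^2-10.06c-11.92,\\
G(z_5,c)&\approx-c^4+8.57c^3-10.13c^2-57.34c+101.92.
\end{align*}
The following bounds allow for this rounding. For $c\ge0$,
\begin{align*}
G(z_4,c)&\le t(4.1t^2+2.6t-10)-11.9\le4t-11.9<0,\\
G(z_5,c)&\ge t(7t^2-10.2t)-57.4t+101.9\ge101.9-61.4t>0.
\end{align*}
For $c\le0$,
\begin{align*}
G(z_4,c)&\le(9t-3t^3)+(3t^2-t^3)+1.1t-11.9\le6+4+1.71-11.9<0,\\
G(z_5,c)&\ge101.9-t^4-8.6t^3-10.2t^2\ge101.9-6-33-25>0.
\end{align*}
Since $G(-z,-c)=G(z,c)$, we obtain $(-1)^{j-1}\Lambda(R_j)>0$ for every $j$, except that $\Lambda(R_3)=0$ when $c=0$.

By \eqref{eq:alt}, the terms of the sum $\sum_j\alpha_j\Lambda(R_j)=0$ are all non-negative or all non-positive, so they all vanish. As $R\neq0$, this is possible only if $c=0$ and $\alpha_j=0$ for $j\ne3$. Since $Q$ is monic, $Q=\lambda^5$.\qed

\end{document}
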